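# Exact Community Structures in Information Networks for a Random Agent Population: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In Marbach's model of an information network, consumers and producers of content are located on a circle of topics and choose which community to join. With a continuum of agents, a division of the circle into $M$ equal and sufficiently short intervals is a Nash equilibrium, and so is each of its rotations. We determine the exact interval equilibria near this family when $n$ consumers and $n$ producers are placed independently and uniformly at random. We assume smoothness and concavity of the agents' interests and abilities, and an explicit nondegeneracy condition that holds for all large $M$. For fixed $M$, the number of these equilibria divided by $\sqrt n$ converges in distribution to an explicit multiple of the local time at zero of a Gaussian process. The limit is almost surely positive, even when the continuum structure is unstable. The rotations at which the equilibria occur converge to a random Cantor set of dimension $1/2$. The results follow from a limit theorem for a general class of cutoff games on the circle, which also gives the limit law for the number of fixed points of $k$-means on a uniform circular sample.

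## 1 Introduction

We study how communities form in an information network, that is, a social network whose members produce and consume content. In the model of [2], each agent has a center of interest on a circle of topics and joins the community that gives it the highest utility. For a continuum of agents, [2] shows that a division of the circle into short intervals of equal length is a Nash equilibrium.

Real networks are finite, so one needs to know what remains of this prediction in a finite population. This question is taken up in [1], where the equal intervals are shown to be an approximate equilibrium for evenly spaced agents. An approximate equilibrium, however, allows agents near a boundary to prefer the neighboring community. When they move, they change the incentives of others, and the structure may unravel.

In this paper we consider exact equilibria and randomly located agents. Under the conditions stated in Sections 3 and 5, we obtain the following picture near the structure with $M$ equal intervals.

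1. The number of exact interval equilibria is of order $\sqrt n$, and we identify its limit law.
2. These equilibria exist with probability tending to one, and they can be taken to be strict. This includes all large $M$, for which the continuum structure has $M-1$ unstable directions.
3. Every rotation is an equilibrium in the continuum. In the limit, the finite population selects a random set of rotations of measure zero and dimension $1/2$.

The reason is rotational symmetry. An imbalance that sampling creates between communities can be offset by a small change in their lengths. The net force that tends to rotate all communities together cannot be offset in this way, and has to vanish by itself. As a function of the rotation, this force behaves locally like a Brownian motion, and its average over the circle is zero.

The main difficulty is that an exact equilibrium requires $2M$ indifference points to fall into prescribed gaps of length about $1/n$. A central limit theorem only describes the scale $n^{-1/2}$. We bridge the two scales with a random displacement of the agents. It is too small to change the law of the population appreciably, but rough enough to average out the positions of the gaps.

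Section 2 reviews earlier work. Sections 3 to 5 set up the model, Section 6 states the results, and Section 7 concludes. The proofs are in the appendices.

## 2 Related Work

The model and its continuum equilibria are due to Marbach [2], and the evenly spaced population is treated in [1]. Li, Carrington and Marbach [3] show, for piecewise linear interests and constant ability, that the continuum structures in which every agent has positive utility are unstable. The instability statement in Proposition 3 is the counterpart of their result under our assumptions. We do not use results from these papers in our proofs.

The closest work on exact equilibria in random populations is by Nutz, San Martin and Tan [4]. In a stopping game with a scalar aggregate, they analyze the expected number of finite-player equilibria near an isolated, transversal mean field solution, which stays bounded. They also show that certain unstable solutions fail to be limits of finite-player equilibria. In our setting the continuum equilibria form a circle, and both conclusions change. Carmona and Podczeck [5] prove existence of pure equilibria in large finite games for generic distributions of payoffs, and Menzel [6] develops asymptotic inference for discrete games with many players.

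The prototype of a square-root law is Smirnov's theorem [7] on the number of crossings of an empirical distribution function with its mean; see [8] for the connection with local time. It corresponds to a single cutoff and a payoff that only counts agents. Here there are $2M$ coupled cutoffs, and payoffs depend nonlinearly and nonsmoothly on the locations of all agents.

Our proof borrows three ideas. Comparing the number of zeros with a smoothed count is the Kac–Rice method [9]. The bound on the statistical effect of the displacement is Ingster's second moment argument [10]. The roughness of the displacement is suggested by Cheridito's theorem [11] that adding an independent fractional Brownian motion of index above $3/4$ to a Brownian motion gives an equivalent law.

## 3 Mathematical Model

Content types are points of the circle $\mathbb T=\mathbb R/\mathbb Z$. We are given functions $f,g:[0,1/2]\to[0,1]$, which we extend to even functions of period one. A consumer located at $y$ is interested in an item of type $x$ with probability $f(x-y)$. An item of type $x$ made by a producer located at $z$ is relevant with probability $g(x-z)$. Reading an item costs $c>0$.

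**Assumption 1.** There are $r_f,r_g\in(0,1/2]$ such that the following hold.

- The function $f$ is strictly decreasing and $C^2$ on $[0,1/2]$, with $f'(0+)<0$ and $f''<0$ on $[0,r_f]$.
- The function $g$ is $C^2$ and strictly concave on $[0,r_g]$ and vanishes on $(r_g,1/2]$, with $g'(0)=0$ and $g''(0)<0$.
- We have $f(0)g(0)>c$.

These are the assumptions of [1], except that we need only two derivatives of $f$, and we require the strict concavity of $g$ at zero in the form $g''(0)<0$.

## 4 Agent Population Model

There are $n$ consumers $y_1,\dots,y_n$ and $n$ producers $z_1,\dots,z_n$. Their locations are independent and uniform on $\mathbb T$, and are known to all agents.

### 4.1 Communities and Nash Equilibria

A consumer $y$ allocates efforts $\alpha_k(y)\ge0$, of total at most one, to the communities $k$. A producer $z$ chooses measures $\beta_k(dx|z)$, of total mass at most one, which describe what it produces in each community. The value created by the pair $(y,z)$ is
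$$\sum_k\alpha_k(y)\int\big[g(x-z)f(x-y)-c\big]\,\beta_k(dx|z).$$
A consumer's utility is the average of this value over all producers. A producer's utility is its average over all consumers. Up to constant factors, these are the utilities of [1].

In a *Nash equilibrium* no agent can gain by changing its allocation. The equilibrium is *strict* if every such change causes a loss.

### 4.2 Interval Structures

Fix $M\ge3$. Let $b=(b_k^d,b_k^s)_{k=0}^{M-1}\in\mathbb R^{2M}$ be a vector of cutoffs, increasing in $k$ and extended by $b_{k+M}=b_k+1$. In the *interval structure* defined by $b$, the consumers in $(b^d_{k-1},b^d_k]$ and the producers in $(b^s_{k-1},b^s_k]$ give all their effort to community $k$. Each producer makes the content that maximizes its utility there. To represent a structure, we place each cutoff midway between the two agents that it separates.

Let $b^\theta$ be the vector with $b_k^d=b_k^s=\theta+(k+\frac12)/M$. The *position* $\theta(b)$ is the average of the coordinates of $b-b^0$. Writing $|\cdot|$ for the maximum norm, we set
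$$\mathcal U_r=\{b:\ |b-b^{\theta(b)}|<r\}.$$

We identify structures that differ only in the names of their communities. The position is then a point of $\mathbb T_M=\mathbb R/M^{-1}\mathbb Z$. Let $\mathcal N_n$ be the measure on $\mathbb T_M$ that has a unit mass at the position of each interval structure in $\mathcal U_r$ that is a Nash equilibrium.

## 5 The Continuum Community Structure

Suppose that $1/M<\min\{r_f,r_g\}$, and put $a=1/(2M)$. For the continuum community $[-a,a]$, the demand and the optimal content are
$$P(x)=\int_{-a}^af(x-y)\,dy,\qquad x^*(z)=\arg\max_x g(x-z)P(x).$$
The maximizer is unique for $z$ in a neighborhood of $[-a,a]$ (Lemma 6). Put
$$w(y,z)=g(x^*(z)-z)f(x^*(z)-y)-c.$$
The utilities that the community offers to a consumer $y$ and to a producer $z$ are
$$U(y)=\int_{-a}^aw(y,z)\,dz,\qquad V(z)=\max_xg(x-z)P(x)-2ac.$$

Consumers affect each other indirectly, because producers adapt their content. This effect is described by
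$$u(y,y')=\int_{-a}^a\frac{e(y,z)e(y',z)}{\kappa(z)}\,dz,$$
where $e(y,z)=\partial_x[g(x-z)f(x-y)]$ and $\kappa(z)=-\partial_x^2[g(x-z)P(x)]$, both evaluated at $x=x^*(z)$. At a corner we take the right derivative.

The numbers $\sigma_d=-2U'(a)$ and $\sigma_s=-2V'(a)$ are positive by Lemma 6. For $1\le j\le M-1$ let
$$D_j=u(a,-a)+2w(a,-a)+\frac{4w(a,-a)^2}{\sigma_s}\sin^2\frac{\pi j}M.$$

**Definition 1.** An integer $M\ge3$ with $1/M<\min\{r_f,r_g\}$ is *admissible* if $U(a)>0$, $V(a)>0$, and $D_j\ne0$ for all $j$.

Let $\phi_d$ and $\phi_s$ be the functions of period $1/M$ that equal $U'$ and $V'$ on $(-a,a]$. The rotating force described in the introduction is
$$F_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\big[\phi_d(y_i-\theta)+\phi_s(z_i-\theta)\big].$$
Its limit is the stationary Gaussian process
$$F(\theta)=\int_{\mathbb T}\phi_d(y-\theta)\,W_d(dy)+\int_{\mathbb T}\phi_s(z-\theta)\,W_s(dz),$$
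where $W_d,W_s$ are independent white noises. The *local time at zero* of $F$ is the random measure on $\mathbb T_M$ given by
$$L_F(d\theta)=\lim_{\varepsilon\downarrow0}\frac1{2\varepsilon}\mathbf 1\{|F(\theta)|<\varepsilon\}\,d\theta.$$

## 6 Results

Propositions 1 to 3 are under Assumption 1. We write $\Rightarrow$ for convergence in distribution as $n\to\infty$.

### 6.1 Number of Equilibria

**Proposition 1.** *Let $M$ be admissible. For every sufficiently small $r>0$, jointly with $F_n\Rightarrow F$,*
$$\frac{\mathcal N_n}{\sqrt n}\Rightarrow\Gamma L_F,\qquad\text{where}\quad\Gamma=\frac{\sigma_d^{\,M}}{M\prod_{j=1}^{M-1}|D_j|}.$$
*The same limit holds if only strict equilibria are counted. The total mass of $L_F$ is almost surely positive and finite, and its mean is*
$$\Big(2\pi M^3\int_{-a}^a\big(U'(y)^2+V'(y)^2\big)\,dy\Big)^{-1/2}.$$

In particular, strict interval equilibria exist with probability tending to one. Their number is not concentrated: it remains random after division by $\sqrt n$.

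### 6.2 Location of the Equilibria

**Proposition 2.** *In the setting of Proposition 1, the support of $\mathcal N_n$ converges in distribution, in the Hausdorff metric, to the zero set of $F$. Almost surely this set is nonempty and perfect, and has Hausdorff dimension $1/2$. For every fixed $\theta_0$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\big(\mathcal N_n([\theta_0-\delta,\theta_0+\delta])>0\big)=0.$$

The continuum model therefore predicts the shape of the communities, while their location is decided by the sample. Approximate equilibria do not detect this. By Lemma 7, at every rotation the largest gain from a deviation tends to zero in probability.

### 6.3 Narrow Communities

Given the cutoffs, let each cutoff be replaced by the point at which an agent is indifferent between the two adjacent communities. Let $J$ be the derivative of this best-response map at $b^0$ in the continuum model. An eigenvalue of $J$ greater than one is a direction in which best responses amplify a deviation.

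**Proposition 3.** *Every sufficiently large $M$ is admissible, and for these $M$ the matrix $J$ has $M-1$ eigenvalues greater than one, counted with multiplicity.*

Thus Propositions 1 and 2 apply to all sufficiently narrow communities with no condition beyond Assumption 1, although these structures are unstable in the continuum.

### 6.4 General Cutoff Games

Only a few properties of the model are needed. Let a population $\omega$ consist of a fixed number of groups $p$. Each group is a set of $n$ points of $\mathbb T$, with empirical probability measure $\mu_p$. We call $\omega$ *$(\eta,\rho)$-regular* if
$$\big|\mu_p(I)-|I|\big|\le\eta|I|+\rho$$
for every group $p$ and every arc $I$, including single points.

There are $m$ cutoffs, each assigned to a group. Fix $b^0\in\mathbb R^m$ such that cutoffs of the same group are distinct modulo one. Put $b^\theta=b^0+\theta\mathbf 1$, and define $\theta(b)$ and $\mathcal U_r$ as before. A *cell* is a box $Q=\prod_i[l_i,l_i')\subset\mathbb R^m$, where $l_i<l_i'$ are consecutive points of the periodically extended group of cutoff $i$. Its center is $b_Q$.

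A *cutoff game* is a measurable map $(\omega,b)\mapsto\Psi_\omega(b)\in\mathbb R^m$ that is constant on cells. For some $r_0>0$, it is defined for $(r_0,r_0)$-regular $\omega$ on the cells that meet $\mathcal U_{r_0}$. A cell is an *equilibrium* if its closure contains the value of $\Psi_\omega$ on it, and a *strict* equilibrium if its interior does.

A *displacement* $\tau=(\tau_p)$ consists of increasing homeomorphisms of $\mathbb R$ that commute with integer shifts. The map $\tau_p$ acts on the agents and on the cutoffs of group $p$.

**Assumption 2.** There are a matrix $J$, a constant $C$, and for every $\varepsilon>0$ a number $\eta>0$, with the following properties. In (a) and (b), all populations are $(\eta,\rho)$-regular with $\rho\le\eta$, and all cutoff vectors are within $\eta$ of a common $b^\theta$.

(a) $|\Psi_\omega(b)-\Psi_\omega(b')-J(b-b')|\le\varepsilon|b-b'|+C\rho$.

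(b) If $\tau$ moves no point by more than $t\le\eta$, then $|\Psi_{\tau\omega}(\tau b)-\Psi_\omega(b)|\le Ct$. If moreover each $\tau_p$ is the identity outside an arc of length $\eta$, the bound is $\varepsilon t$.

(c) There are functions $\psi_p:\mathbb T\to\mathbb R^m$ of bounded variation and mean zero such that, for independent uniform agents,
$$\sup_\theta\big|\sqrt n\,(\Psi_\omega(b^\theta)-b^\theta)-\xi_n(\theta)\big|\to0\quad\text{in probability},$$
where $\xi_n(\theta)=\sqrt n\sum_p\int\psi_p(y-\theta)\,\mu_p(dy)$.

(d) The kernel of $A=I-J$ is $\mathbb R\mathbf 1$. Write the adjugate of $A$ as $\mathbf 1v^{\mathsf T}$. The functions $v\cdot\psi_p$ are piecewise Lipschitz, and at least one of them has a jump.

With independent white noises $W_p$, let
$$\xi(\theta)=\sum_p\int\psi_p(y-\theta)\,W_p(dy),\qquad G=v\cdot\xi.$$

**Proposition 4.** *Let Assumption 2 hold, let the agents be independent and uniform, and let $r>0$ be sufficiently small. Let $\mathcal N_n$ be the measure on $\mathbb R$ with a unit mass at $\theta(b_Q)$ for each equilibrium $Q$ with $b_Q\in\mathcal U_r$. Then $n^{-1/2}\mathcal N_n\Rightarrow L_G$ in the vague topology, jointly with $\xi_n\Rightarrow\xi$. The same holds for strict equilibria. Almost surely $L_G([0,1])>0$.*

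Here $\mathcal N_n$ may be defined arbitrarily on the event, of vanishing probability, that $\Psi_\omega$ is undefined.

For a second application, split $n$ independent uniform points of $\mathbb T$ into $M$ nonempty blocks of consecutive points, and compute the mean of each block along its arc. The split is a fixed point of Lloyd's $k$-means iteration if every two neighboring blocks are separated by the midpoint of their means.

**Corollary 1.** *For fixed $M\ge3$, the number of these fixed points, divided by $\sqrt n$, converges in distribution to $4^{M-1}M^{-2}L$. Here $L$ is the local time of a standard Brownian bridge at the level of its own average, and $\mathbb EL=\sqrt{6/\pi}$.*

## 7 Conclusions

For admissible $M$, the equal-interval structure survives as an exact equilibrium in a large random population. The circle of continuum equilibria is replaced by order $\sqrt n$ strict equilibria, which gather near the zeros of a force that can be computed from the sample.

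The results are asymptotic for fixed $M$, and we give no rate of convergence. For information networks they concern interval structures near the equal division, and do not exclude other equilibria. In a $d$-dimensional content space with translation symmetry, the same heuristic suggests $n^{d/2}$ equilibria. We have not proved this.

## Appendix A. Properties of the Process $G$

Appendices A to C are under Assumption 2. Integration by parts expresses $\xi_n$, up to a uniform error $O(n^{-1/2})$, as a bounded linear image of the empirical processes of the groups. By Donsker's theorem, $\xi_n\Rightarrow\xi$ uniformly in $\theta$, and $\xi$ is continuous.

**Lemma 1.** *Almost surely, $G$ has local times that are continuous in the level. Its zero set is nonempty and perfect, has Hausdorff dimension $1/2$, and equals the support of $L_G$. For an interval $I$ we have $\mathbb EL_G(I)=|I|/\sqrt{2\pi\operatorname{Var}G(0)}$.*

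*Proof.* The covariance $K(t)=\mathbb EG(0)G(t)$ is the sum of the autocorrelations of the functions $v\cdot\psi_p$. The derivative of each of these functions consists of finitely many atoms and a bounded density. Hence $K$ is Lipschitz, and near zero
$$-K''=\sigma^2\delta_0+k,$$
where $k$ is bounded and $\sigma^2>0$ is the sum of the squared jumps. On a short interval $[0,T]$, the process $G-G(0)$ therefore has covariance
$$\sigma^2\min(s,t)+\int_0^s\!\!\int_0^tk(x-x')\,dx\,dx'.$$

By Shepp's theorem [12], a centered Gaussian process with such a covariance is equivalent in law to $\sigma$ times a Brownian motion, provided that the kernel is square integrable and does not have the eigenvalue $-\sigma^2$. This holds when $T\|k\|_\infty<\sigma^2/2$.

For a step function $\chi$ on $[0,T]$ we then have
$$\operatorname{Var}\int\chi\,dG\ge\frac{\sigma^2}2\|\chi\|_2^2,\qquad\Big|\operatorname{Cov}\Big(G(0),\int\chi\,dG\Big)\Big|\le\|K'\|_\infty\sqrt T\,\|\chi\|_2.$$
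So for small $T$, the variable $G(0)$ has positive variance given the increments. By stationarity, on every interval of length $T$ the process $G$ is equivalent to a multiple of a Brownian motion with an independent normal starting point.

The path properties now follow from those of Brownian motion [13], provided that $G$ has a zero. It has one because $\int_0^1G=0$. Finally, the density of $(G(s),G(t))$ is at most $C|s-t|^{-1/2}$ for $|s-t|\le T$. The approximations defining $L_G(I)$ are thus bounded in $L^2$, and their means converge to the stated value. ∎

## Appendix B. A Random Displacement of the Population

Fix a smooth function $B:\mathbb R\to[0,1]$ that equals one on $[-3,3]$ and vanishes outside $[-4,4]$. For $j\ge4$ and $0\le k<2^j$, let $B_{jk}$ be the periodic extension of $B(2^jy-k)$. Fix $\gamma\in(0,1]$ and put
$$s_j=\gamma\,2^{-4j/5},\qquad j_n=\lceil\tfrac35\log_2n\rceil.$$

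Let the coefficients $\lambda_{pjk}$, $4\le j\le j_n$, be independent and uniform on $[-s_j,s_j]$. We call $j$ the *level* of the coefficient. Let $\tau_{pj}$ be the inverse of
$$y\mapsto y-n^{-1/2}\sum_k\lambda_{pjk}B_{jk}(y),$$
and let $\tau_p=\tau_{p4}\circ\dots\circ\tau_{pj_n}$, so that the finest level acts first.

We have $\sum_{j\le j_n}2^js_j/\sqrt n=o(n^{-1/3})$. So these maps are diffeomorphisms for large $n$, and uniformly in all arguments,
$$|\tau_p(y)-y|\le Cn^{-1/2},\qquad|\tau_p'(y)-1|<n^{-1/3},\tag{1}$$
$$\sqrt n\,\frac{\partial\tau_p(y)}{\partial\lambda_{pjk}}=(1+o(1))\,B_{jk}\big(y+o(2^{-j})\big).\tag{2}$$
For (2), use the chain rule and note that the levels from $j$ to $j_n$ move $y$ by at most $Cs_j/\sqrt n=o(2^{-j})$.

**Lemma 2.** *If $\omega$ is a uniform sample independent of $\tau$, then the laws of $\tau\omega$ and $\omega$ are within $C\gamma^2$ in total variation.*

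*Proof.* Consider one group and one level. Given the coefficients $\lambda$, the displaced points are independent with density $1-n^{-1/2}\sum_k\lambda_kB_{jk}'$. The Gram matrix $\mathsf G$ of the functions $B_{jk}'$ has $O(1)$ nonzero entries in each row, each of size $O(2^j)$.

Let $\tilde\lambda$ be an independent copy of $\lambda$. The second moment of the likelihood ratio of the displaced sample is
$$\mathbb E\big(1+n^{-1}\lambda^{\mathsf T}\mathsf G\tilde\lambda\big)^n\le\mathbb Ee^{\lambda^{\mathsf T}\mathsf G\tilde\lambda}\le\mathbb Ee^{s_j^2\|\mathsf G\tilde\lambda\|_2^2/2}\le e^{Cs_j^42^{3j}}=e^{C\gamma^42^{-j/5}}.$$
This level therefore changes the uniform law by at most $C\gamma^22^{-j/10}$ in total variation. Markov kernels contract total variation, so these bounds add over levels and groups. ∎

**Lemma 3.** *Let $\Lambda$ be uniform on a box $\mathcal B\subset\mathbb R^d$, and let $\Phi:\mathcal B\to\mathbb R^d$ be Lipschitz.*

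*(i) If $|\Phi(x)-\Phi(x')|\ge c_0|x-x'|$, then $\Phi(\Lambda)$ has a density bounded by $c_0^{-d}/|\mathcal B|$.*

*(ii) Suppose that $\mathcal B=[-s,s]^d$ and that $\Phi-\mathrm{id}$ is $\eta$-Lipschitz with $\eta<1$. Then the density vanishes outside $\Phi(0)+(1+\eta)\mathcal B$, and it is at least $(1+\eta)^{-d}/|\mathcal B|$ almost everywhere on $\Phi(0)+(1-\eta)\mathcal B$.*

*Proof.* A $C$-Lipschitz map multiplies volume by at most $C^d$. Apply this to $\Phi^{-1}$ and to $\Phi$. In (ii), the image of $\Phi$ lies in the larger cube, and it contains the smaller cube by the contraction principle. ∎

## Appendix C. Proof of Proposition 4

Put $h_\omega(b)=b-\Psi_\omega(b)$, $\eta_n=1/\log n$ and $\rho_n=(\log n)^3/n$. By Bernstein's inequality and a union bound over arcs with endpoints in $n^{-1}\mathbb Z$, the sample is $(\eta_n,\rho_n)$-regular with probability tending to one. All cells then have sides at most $2\rho_n$.

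For $R\ge1$, call such an $\omega$ *$R$-good* if $|h_\omega(b^\theta)|\le R/\sqrt n$ for all $\theta$. By Assumption 2(c), the probability of being $R$-good tends to one as $n\to\infty$ and then $R\to\infty$.

Let $\bar x$ denote the average of the coordinates of $x$. Since $\ker A=\mathbb R\mathbf 1$,
$$|x-\bar x\mathbf 1|\le C|Ax|.\tag{3}$$
Together with Assumption 2(a), this gives, for small $r$ and $R$-good $\omega$,
$$|b-b^{\theta(b)}|\le C\big(|h_\omega(b)|+R/\sqrt n\big),\qquad b\in\mathcal U_{2r}.\tag{4}$$
We also take $r$ small enough for the first bound of Assumption 2(b) to apply on $\mathcal U_{3r}$. By (a) and (c), uniformly in $\theta$ and in bounded $x$,
$$\sqrt n\,h_\omega(b^\theta+x/\sqrt n)=Ax-\xi_n(\theta)+o_{\mathbb P}(1).\tag{5}$$

### C.1 The Smoothed Count

Let $\varphi$ be a continuous even probability density supported in $[-1,1]^m$, and put $\varphi_\varepsilon(x)=\varepsilon^{-m}\varphi(x/\varepsilon)$ for $\varepsilon<1$. For $\chi\in C_c(\mathbb R)$ define
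$$S_n^\varepsilon=n^{(m-1)/2}\int_{\mathcal U_r}\chi(\theta(b))\,\varphi_\varepsilon\big(\sqrt n\,h_\omega(b)\big)\,db.$$

**Lemma 4.** *Jointly with $\xi_n$, the variables $S_n^\varepsilon$ converge in distribution to a limit $S^\varepsilon$. Almost surely $S^\varepsilon\to\int\chi\,dL_G$ as $\varepsilon\downarrow0$.*

*Proof.* Write Lebesgue measure on $\mathbb R^m=\mathbb R\mathbf 1\oplus\mathbf 1^\perp$ as $d\theta\,dx$. By (4) and (5), the limit is
$$S^\varepsilon=\int\chi(\theta)\int_{\mathbf 1^\perp}\varphi_\varepsilon(Ax-\xi(\theta))\,dx\,d\theta.$$

Choose $q$ with $v\cdot q=1$. The map $t\mathbf 1+x\mapsto tq+Ax$ has matrix $A+q\mathbf 1^{\mathsf T}/m$, whose determinant is $\mathbf 1^{\mathsf T}\operatorname{adj}(A)q/m=1$. Moreover, the range of $A$ is $v^\perp$. The inner integral therefore equals $k_\varepsilon(G(\theta))$, where $k_\varepsilon$ is the density of $v\cdot Y$ when $Y$ has density $\varphi_\varepsilon$. These densities form an approximate identity, and the claim follows from Lemma 1. ∎

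### C.2 The Exact Count

**Lemma 5.** *For every $t>0$, whether all equilibria or only the strict ones are counted,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\Big|n^{-1/2}\int\chi\,d\mathcal N_n-S_n^\varepsilon\Big|>t\Big)=0.$$

*Proof.* Let $d_0$ be the smallest distance modulo one between two cutoffs of $b^0$ in the same group, with $d_0=1$ if there is no such pair. By linearity and a partition of unity, we may assume that $0\le\chi\le1$ and that $\chi$ is supported in an open interval $I$ of length less than $d_0/2$.

By Lemma 2, it suffices to prove the statement for the population $\tau\omega$, with $\gamma$ and $R$ fixed, uniformly over $R$-good $\omega$. One then lets $\gamma\to0$ and $R\to\infty$. From now on $\omega$ is fixed and only the coefficients $\lambda$ are random. Constants may depend on $\gamma$ and $R$. By (1), $\tau\omega$ is $(o(1),\rho_n)$-regular for every value of the coefficients.

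**Step 1: reduction to a second moment.** Put
$$H(b)=\sqrt n\,h_{\tau\omega}(\tau b),\qquad\varrho=2\sqrt n\,\rho_n.$$
For a cell $Q$ of $\omega$, write
$$H_Q=H(b_Q),\qquad\theta_Q=\theta(b_Q),\qquad\pi_Q=n^{(m-1)/2}|Q|.$$

The cells of $\tau\omega$ are the boxes $\tau Q$. If $\tau Q$ contributes to either count, then $|H_Q|\le2$. By (1), Assumption 2(b) and (4), the cell $Q$ then belongs to
$$\mathcal Q=\{Q:\ \theta_Q\in I,\ |b_Q-b^{\theta_Q}|\le C/\sqrt n\}.$$
This family does not depend on $\lambda$, and $\sum_{\mathcal Q}\pi_Q\le C$. By (1),
$$S_n^\varepsilon=\sum_{\mathcal Q}\pi_Q\chi(\theta_Q)\varphi_\varepsilon(H_Q)+o(1).$$

The cell $\tau Q$ is an equilibrium exactly when $-H_Q\in\sqrt n(\overline{\tau Q}-\tau b_Q)$. Let $\varphi_Q^\pm$ be the uniform probability densities on the boxes $(1\pm n^{-1/3})\sqrt n(\overline Q-b_Q)$, which lie in $[-\varrho,\varrho]^m$. For both notions of equilibrium, (1) gives
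$$(1-o(1))\,\pi_Q\varphi_Q^-(H_Q)\le n^{-1/2}\mathbf 1\{\tau Q\text{ is an equilibrium}\}\le(1+o(1))\,\pi_Q\varphi_Q^+(H_Q).$$

We show in Step 2 that $H_Q$ has a bounded density. The factors $1+o(1)$, and evaluating $\chi$ at $\theta_Q$ instead of the position of $\tau Q$, then cause an error $o(1)$ in $L^1$. It remains to prove, for $\varphi_Q=\varphi_Q^+$ and for $\varphi_Q=\varphi_Q^-$, that
$$\lim_{\varepsilon\downarrow0}\limsup_n\mathbb EX^2=0,\qquad X=\sum_{\mathcal Q}\pi_Q\chi(\theta_Q)(\varphi_Q-\varphi_\varepsilon)(H_Q).\tag{6}$$

**Step 2: two deterministic estimates.** Let $b,b'$ lie in cells of $\mathcal Q$, and suppose that $x=b-b'$ satisfies $|\bar x|\le n^{-1/4}$. By (1), $\tau b-\tau b'=x+o(|x|)$. Assumption 2(a) for $\tau\omega$ gives
$$n^{-1/2}\big(H(b)-H(b')\big)=Ax+o(|x|)+O(\rho_n).$$
Using (3), we obtain
$$|x-\bar x\mathbf 1|\le o(1)|\bar x|+Cn^{-1/2}\big(|H(b)-H(b')|+\varrho\big).\tag{7}$$

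Next, change one coefficient $\lambda_{pjk}$ by $t'$. By (2), this displaces $\tau\omega$ by at most $2|t'|/\sqrt n$, and only within an arc of length $10\cdot2^{-j}$. So (2) and Assumption 2(b) give the following.

> $(*)$ For every $\eta>0$ there is a level $j(\eta)$ with this property for large $n$. As a function of any $2m$ or fewer coefficients of levels at least $j(\eta)$, the vector $H_Q$ is a linear map plus an $\eta$-Lipschitz map. In the linear map, $\lambda_{pjk}$ enters coordinate $i$ with weight $B_{jk}(b_{Q,i})$ if cutoff $i$ belongs to group $p$, and with weight zero otherwise.

For a cutoff vector $b$, let $\Lambda_j(b)$ be the vector of $m$ coefficients of level $j$ obtained by taking, for each cutoff, the bump of its group whose center is nearest. Fix $j_0\ge j(1/4)$ with $2^{-j_0}<d_0/100$. As a function of $\Lambda_{j_0}(b_Q)$, the vector $H_Q$ is the identity plus a $\frac14$-Lipschitz map. By Lemma 3, its density is at most $C$.

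Fix $0<\delta\le2^{-j_0}$. We split $\mathbb EX^2$ into pairs $(Q,Q')$ according to $|\theta_Q-\theta_{Q'}|$.

**Step 3: pairs at distance at least $\delta$.** Among the $2m$ cutoffs of $b_Q$ and $b_{Q'}$, those in the same group are at least $\delta/2$ apart. Choose $j_1\ge j_0$ with $2^{-j_1}<\delta/100$. For every $j\ge j_1$, the linear part of
$$(\Lambda_j(b_Q),\Lambda_j(b_{Q'}))\mapsto(H_Q,H_{Q'})$$
is the identity. Using level $j_1$, we see that $(H_Q,H_{Q'})$ has density at most $C_\delta$ for any fixed values of the coefficients of other levels.

Given $\eta<1/4$, fix $j>\max\{j_1,j(\eta)\}$ and put $\mathcal B=[-s_j,s_j]^{2m}$. Let $Z$ be the value of $(H_Q,H_{Q'})$ when the above $2m$ coefficients of level $j$ are set to zero. Then $Z$ also has density at most $C_\delta$.

Suppose that $\varepsilon\le\eta s_j$. By Lemma 3, the density of $(H_Q,H_{Q'})$ on $[-\varepsilon,\varepsilon]^{2m}$ lies almost everywhere between
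$$\frac{\mathbb P(Z\in(1-2\eta)\mathcal B)}{(1+\eta)^{2m}|\mathcal B|}\qquad\text{and}\qquad\frac{\mathbb P(Z\in(1+2\eta)\mathcal B)}{(1-\eta)^{2m}|\mathcal B|}.$$
These two numbers differ by at most $CC_\delta\eta$.

For large $n$, the function $(\varphi_Q-\varphi_\varepsilon)\otimes(\varphi_{Q'}-\varphi_\varepsilon)$ is supported in $[-\varepsilon,\varepsilon]^{2m}$. It has integral zero and $L^1$ norm at most 4. These pairs therefore contribute at most $CC_\delta\eta$ in total.

For all other pairs we bound $|\varphi_Q-\varphi_\varepsilon|$ by $\varphi_Q+\varphi_\varepsilon$ and expand the product into four nonnegative terms.

**Step 4: very close pairs.** For fixed $Q$, the cells $Q'$ at distance at most $n^{-1/4}$ have total weight $\sum\pi_{Q'}\le Cn^{-1/4}$. Since $\varphi_\varepsilon$ is bounded and $H_Q$ has a bounded density, the terms at these distances that contain a factor $\varphi_\varepsilon$ contribute $o(1)$.

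Now consider the terms $\varphi_Q(H_Q)\varphi_{Q'}(H_{Q'})$. By (7), the cells $Q'$ with $|H_{Q'}|\le\varrho$ and with $\theta_{Q'}$ in a given interval of length $\rho_n$ lie in a cube of side $C\rho_n$. By regularity there are at most $(Cn\rho_n)^m$ of them. Also $\pi_{Q'}\varphi_{Q'}\le2n^{-1/2}$. Hence, for every value of the coefficients,
$$\sum_{Q':\,|\theta_{Q'}-\theta_Q|\le n^{-11/20}}\pi_{Q'}\varphi_{Q'}(H_{Q'})\le Cn^{-1/20}(\log n)^{3m}.$$
So all pairs at distance at most $n^{-11/20}$ contribute $o(1)$.

Call a pair *aligned* if
$$|b_{Q'}-b_Q-(\theta_{Q'}-\theta_Q)\mathbf 1|\le|\theta_{Q'}-\theta_Q|/100.$$
Every nonzero term that remains comes from an aligned pair. At distances above $n^{-1/4}$, this follows from the definition of $\mathcal Q$. At distances between $n^{-11/20}$ and $n^{-1/4}$, it follows from (7), because $|H_Q|,|H_{Q'}|\le\varrho$.

**Step 5: aligned pairs at distances between $n^{-11/20}$ and $\delta$.** Fix $Q$. Cover this range of positions by intervals $I'$ of length $2^{-j}$ contained in
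$$\{\theta:\ 20\cdot2^{-j}\le|\theta-\theta_Q|\le40\cdot2^{-j}\}.$$
We use 40 intervals for each $j$ with $n^{-11/20}/40\le2^{-j}\le\delta/20$. For large $n$, these levels satisfy $j_0<j\le j_n$ and $s_j\ge\varrho$.

Fix $I'$ and two points $x,x'\in\mathbb R^m$. Let $\vartheta$ be a probability density supported within $\varrho$ of $x$. For each $Q'$, let $\vartheta_{Q'}$ be a probability density supported within $\varrho$ of $x'$. We claim that
$$\sum_{Q'\text{ aligned},\ \theta_{Q'}\in I'}\pi_{Q'}\,\mathbb E\big[\vartheta(H_Q)\vartheta_{Q'}(H_{Q'})\big]\le C2^{-j/5}.\tag{8}$$

Let $\theta'$ be the midpoint of $I'$, and put $b'=b_Q+(\theta'-\theta_Q)\mathbf 1$. Every $Q'$ in the sum has $|b_{Q'}-b'|\le2^{-j}$. Condition on all coefficients except $\Lambda=\Lambda_{j_0}(b_Q)$ and $\Lambda'=\Lambda_j(b')$.

The bumps of $\Lambda$ equal one at the corresponding cutoffs of both cells. The bumps of $\Lambda'$ equal one at those of $Q'$ and vanish at those of $Q$. By $(*)$, the pair $(H_Q,H_{Q'})$ is $(\Lambda,\Lambda+\Lambda')$ plus a $\frac14$-Lipschitz map. The inverse of the linear part has norm 2, so Lemma 3(i) bounds each conditional expectation in (8) by $Cs_j^{-m}$.

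Let $\mathcal A$ be the set of $Q'$ for which this conditional expectation is nonzero. If $\mathcal A$ is nonempty, fix one value $(\Lambda_0,\Lambda_0')$ at which $|H_Q-x|\le\varrho$. Any other such value has $|\Lambda'-\Lambda_0'|\le2s_j$, and then $|\Lambda-\Lambda_0|\le Cs_j$ by $(*)$. Consequently, at the single value $(\Lambda_0,\Lambda_0')$,
$$|H(b)-x'|\le Cs_j\qquad\text{for all }b\in\bigcup_{Q'\in\mathcal A}Q'.$$

By (7), each slice of this union on which $\theta(b)$ is constant has diameter at most $Cs_j/\sqrt n$. Therefore
$$\sum_{Q'\in\mathcal A}\pi_{Q'}\le C2^{-j}s_j^{m-1}.$$
The left side of (8) is thus at most $C2^{-j}/s_j$, which proves the claim.

The densities $\varphi_Q$ have the required form with $x=x'=0$. The density $\varphi_\varepsilon$ is a convex combination of densities supported in cubes of side $\varrho$. So (8) applies to all four kinds of terms. Summing over $I'$ and $Q$ gives a contribution of at most $C\delta^{1/5}$.

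Altogether, for all sufficiently small $\varepsilon$,
$$\limsup_n\mathbb EX^2\le CC_\delta\eta+C\delta^{1/5}.$$
Letting $\varepsilon\to0$, then $\eta\to0$, and then $\delta\to0$ proves (6). ∎

Lemmas 4 and 5 give $n^{-1/2}\int\chi\,d\mathcal N_n\Rightarrow\int\chi\,dL_G$, jointly with $\xi_n$, for every $\chi\in C_c(\mathbb R)$. Positivity follows from Lemma 1. This proves Proposition 4. ∎

## Appendix D. Properties of the Continuum Structure

We return to the information network, under Assumption 1.

**Lemma 6.** *Let $M\ge3$ and $2a=1/M<\min\{r_f,r_g\}$.*

*(i) On a neighborhood of $[-a,a]$, the maximizer $x^*$ is unique, odd and $C^1$, with positive derivative and $x^*(a)<a$. On $[-a,a]$ we have $\kappa\ge2g(a)|f'(0+)|$.*

*(ii) The functions $U$ and $V$ are even and have negative derivative at $a$. Each is larger than its value at $a$ on $[0,a)$, and smaller on $(a,1/2]$.*

*(iii) For $y,z\in[-a,a]$,*
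$$-V'(z)=w(a,z)-w(-a,z),$$
$$-U'(y)=w(y,a)-w(y,-a)+u(y,a)-u(y,-a).$$

*Proof.* (i) We have $P'(x)=f(x+a)-f(x-a)<0$ on $(0,1/2)$. On $(-a,a)$,
$$P''(x)=f'(a+x)+f'(a-x)\le2f'(0+).$$
Also $(\log g)''<0$ on $[-2a,2a]$.

Let $0<z\le a$. Since $g$ and $P$ decrease strictly with distance where they are positive, all maximizers lie in $[0,z]$. On that interval the logarithm of the objective is strictly concave. Its derivative is positive at $0$ and negative at $z$. So the maximizer is unique and interior, and it solves $g'P+gP'=0$, where $g$ is evaluated at $x-z$. Clearly $x^*(0)=0$, and $x^*$ is odd.

At the maximizer $g'P'\le0$, so
$$\kappa=-g''P-2g'P'-gP''\ge-gP''.$$
The implicit function theorem gives
$$(x^*)'=-\frac{gP\,(\log g)''}\kappa>0,\qquad1-(x^*)'=-\frac{g'P'+gP''}\kappa.\tag{9}$$
For $z$ slightly larger than $a$, all maximizers are close to $x^*(a)<a$ by compactness, so uniqueness and smoothness persist.

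(ii) We have
$$V(z)+2ac=\max\{g(s)P(t):\ s,t\in[0,\tfrac12],\ s+t\ge z\}$$
for $z\in[0,1/2]$. So $V$ is nonincreasing there. The envelope theorem gives $V'=-g'P=gP'$ near $[-a,a]$, and this is negative at $a$.

The function $U$ is even and strictly concave on $[-a,a]$, and it is $C^1$ near $a$ because $x^*(a)<a$. Since $a\le1/6$, every $y\in(a,1/2]$ is farther on the circle than $a$ from each point of $(-a,a)$. Hence $U(y)<U(a)$.

(iii) The first identity is $V'=gP'$. For the second, (9) gives
$$e(a,z)-e(-a,z)=\kappa(z)\big(1-(x^*)'(z)\big).$$
Moreover, $\partial_zw(y,z)=e(y,z)(x^*)'(z)-g'f$ almost everywhere. The right side of the second identity is therefore
$$\int_{-a}^a(e-g'f)\,dz=\int_{-a}^ag(x^*(z)-z)f'(x^*(z)-y)\,dz=-U'(y).\qquad∎$$

## Appendix E. Properties of the Indifference Points

Let $M$ be admissible. By rotation invariance we work near $b^0$ and describe community $0$. Populations are $(\eta,\rho)$-regular with $\rho\le\eta$, cutoffs are within $\eta$ of $b^0$, and $o(1)$ refers to $\eta\to0$.

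Let $\mu$ and $\nu$ be the measures of the consumers and producers of the community, with mass $1/n$ per agent. We also allow Lebesgue measure. Write $P_\mu=f*\mu$ for the demand, $x_\mu(z)$ for the optimal content, and $U_{\mu\nu}$, $V_\mu$ for the utilities that the community offers.

### E.1 Reduction to a Cutoff Game

**Lemma 7.** *As $\eta\to0$, the utilities $U_{\mu\nu}$ and $V_\mu$ converge to $U$ and $V$ uniformly on $\mathbb T$, and in $C^1$ near $\pm a$. For small $\eta$, near each cutoff there is a unique point at which an agent is indifferent between the two adjacent communities. Let $\Psi_\omega(b)$ be the vector of these points. The interval structure of a cell is a (strict) Nash equilibrium if and only if the cell is a (strict) equilibrium of the cutoff game $\Psi$.*

*Proof.* Since $f'$ has bounded variation, $P_\mu$ and its one-sided derivatives converge uniformly to $P$ and $P'$. Fix $a_1\in(x^*(a),a)$, and then $a_2\in(a,2a-a_1)$ close to $a$. By compactness, for small $\eta$ and $|z|\le a_2$, all maximizers of $g(x-z)P_\mu(x)$ lie in $(-a_1,a_1)$.

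On $[-a_1,a_1]$ the function $P_\mu$ is concave. Hence
$$x\mapsto\log g(x-z)+\log P_\mu(x)\tag{10}$$
is strongly concave there, with a uniform constant. So $x_\mu(z)$ is unique and uniformly Lipschitz in $z$, and it converges uniformly to $x^*(z)$.

Uniform convergence of the utilities follows. For the derivatives, note that all content stays away from $\pm a$, and that
$$V_\mu'(z)=-g'(x_\mu(z)-z)P_\mu(x_\mu(z)).$$

Near a cutoff, the difference between the utilities offered by the left and right communities therefore has slope close to $-\sigma_d$ for consumers and $-\sigma_s$ for producers. It has a unique zero there.

By Lemma 6(ii) and $U(a),V(a)>0$, an agent away from the cutoffs strictly prefers its own community to all others and to abstaining. An agent near a cutoff prefers the two adjacent communities to all other options. It strictly prefers the left one exactly when it lies to the left of the zero. Since utilities are linear in an agent's own allocation, the last claim follows. ∎

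### E.2 Linear Response

We compare two versions $(\mu,\nu)$ and $(\tilde\mu,\tilde\nu)$ of the community, in two cases.

- *Case 1.* They come from the same population, with cutoffs $b$ and $\tilde b$. We put $d=|b-\tilde b|+\rho$.
- *Case 2.* The measures $\mu,\nu$ are Lebesgue measure on $[-a,a]$, and $\tilde\mu,\tilde\nu$ come from the random sample cut at $b^0$. We put $d=n^{-1/2}$, $\eta=\eta_n$ and $\rho=\rho_n$. Error terms are then understood in probability, uniformly over rotations of the sample.

**Lemma 8.** *In both cases, for $t=\pm a+o(1)$ and up to errors $o(d)+O(\rho)$,*
$$V_{\tilde\mu}(t)-V_\mu(t)=\int w(y,\pm a)\,(\tilde\mu-\mu)(dy),$$
$$U_{\tilde\mu\tilde\nu}(t)-U_{\mu\nu}(t)=\int w(\pm a,z)\,(\tilde\nu-\nu)(dz)+\int u(\pm a,y)\,(\tilde\mu-\mu)(dy).$$

*Proof.* The difference $V_{\tilde\mu}(t)-V_\mu(t)$ lies between the values of
$$\int[g(x-t)f(x-y)-c]\,(\tilde\mu-\mu)(dy)$$
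at $x=x_\mu(t)$ and $x=x_{\tilde\mu}(t)$. This expression is $O(d)$-Lipschitz in $(x,t)$, which proves the first formula.

For the second, let $E_\mu(x,z)$ be the right derivative of $g(x-z)P_\mu(x)$ in $x$. Its jumps are $O(\rho)$, so $E_\mu(x_\mu(z),z)=O(\rho)$, and likewise for $\tilde\mu$. For $x<x'$ within $o(1)$ of $x^*(z)$, regularity gives
$$\begin{aligned}P_\mu'(x')-P_\mu'(x)&=2f'(0+)\,\mu((x,x'])+\int_x^{x'}\!\!\int f''(|s-y|)\,\mu(dy)\,ds\\&=\big(P''(x^*(z))+o(1)\big)(x'-x)+O(\rho).\end{aligned}$$
It follows that
$$(\kappa(z)+o(1))\big(x_{\tilde\mu}(z)-x_\mu(z)\big)=(E_{\tilde\mu}-E_\mu)(x_{\tilde\mu}(z),z)+O(\rho).$$

The function $d^{-1}(E_{\tilde\mu}-E_\mu)$ is bounded and asymptotically equicontinuous on $[-a_1,a_1]\times[-a_2,a_2]$. In Case 1 this holds because $\tilde\mu-\mu$ has total variation $O(d)$ and is supported near $\pm a$. In Case 2, write $f'(s)$ as $f'(0+)\operatorname{sgn}(s)$ plus a $C^1$ function. The first part produces the empirical process, which is asymptotically equicontinuous, and the second part is handled by integration by parts.

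We may therefore evaluate the right side at $x^*(z)$, and obtain
$$x_{\tilde\mu}(z)-x_\mu(z)=\frac1{\kappa(z)}\int e(y,z)\,(\tilde\mu-\mu)(dy)+o(d)+O(\rho).\tag{11}$$

Put $\Theta(x,z)=g(x-z)f(x-t)-c$. This function is $C^2$ in $(x,z,t)$ on the relevant range, because $|x|\le a_1<a$. The difference of the consumer utilities is
$$\int\Theta(x_\mu(z),z)\,(\tilde\nu-\nu)(dz)+\int\big[\Theta(x_{\tilde\mu}(z),z)-\Theta(x_\mu(z),z)\big]\,\tilde\nu(dz).$$

In the first integral we may replace the integrand by $w(\pm a,z)$ at cost $o(d)$. In Case 1 this follows from the total variation bound. In Case 2 we have $x_\mu=x^*$, so the two integrands are close in $C^1$.

In the second integral we linearize $\Theta$ and insert (11). The resulting integrand, divided by $d$, is bounded and asymptotically equicontinuous. So $\tilde\nu$ may be replaced by Lebesgue measure on $[-a,a]$ at cost $o(d)$. This gives the term containing $u$. ∎

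### E.3 Response to a Displacement

The demand $P_\mu$ has a corner at every consumer. Assumption 2(b) allows no additive error, so it needs a separate argument.

**Lemma 9.** *The map $\Psi$ satisfies Assumption 2(b).*

*Proof.* Let $\tilde\mu,\tilde\nu$ be obtained by moving agents by at most $t$, and let $\delta$ be the total mass of the agents that move. Then $\|P_{\tilde\mu}-P_\mu\|_\infty\le C\delta t$, and hence $\|V_{\tilde\mu}-V_\mu\|_\infty\le C\delta t$.

Since $f$ is concave on $[-2a,2a]$, the one-sided derivatives satisfy
$$P_{\tilde\mu}'(x+t)\le P_\mu'(x)\le P_{\tilde\mu}'(x-t).$$
The objective (10) for $\tilde\mu$ thus has right derivative at most $Ct$ at $x_\mu(z)+t$, and left derivative at least $-Ct$ at $x_\mu(z)-t$. Strong concavity gives
$$|x_{\tilde\mu}(z)-x_\mu(z)|\le Ct.$$
As $x_{\tilde\mu}$ is Lipschitz, we get $\|U_{\tilde\mu\tilde\nu}-U_{\mu\nu}\|_\infty\le Ct$.

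Now suppose that the displacement of each group is confined to a closed arc of length $\eta$, so that $\delta=O(\eta)$. Let $I$ be the arc for the consumers. If $x_\mu(z)\notin I$, then no moving consumer meets $x_\mu(z)$. The one-sided derivatives of the demand at that point change by at most $C\delta t$, and so $|x_{\tilde\mu}(z)-x_\mu(z)|\le C\delta t$.

The producers with $x_\mu(z)\in I$ have mass $o(1)$, because $x_\mu\to x^*$ uniformly and $x^*$ is strictly increasing. The producers that move also have mass $o(1)$. Hence $\|U_{\tilde\mu\tilde\nu}-U_{\mu\nu}\|_\infty=o(1)\,t$. The slopes found in Lemma 7 convert these bounds into the required bounds on $\Psi$. ∎

## Appendix F. Proofs of Propositions 1–3 and Corollary 1

**Proof of Proposition 1.** By Lemma 7, a change in the utility difference at a cutoff moves the indifference point by that change divided by $\sigma_d+o(1)$ or $\sigma_s+o(1)$.

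Let $(\Delta p)_k=2p_k-p_{k-1}-p_{k+1}$, with indices modulo $M$. Case 1 of Lemma 8, reflection symmetry and Lemma 6(iii) give Assumption 2(a) with
$$J=\begin{pmatrix}\sigma_d^{-1}\big(\sigma_d-\sigma_s+u(a,-a)\Delta\big)&\sigma_d^{-1}\big(\sigma_s+w(a,-a)\Delta\big)\\[2pt]\sigma_s^{-1}\big(\sigma_s+w(a,-a)\Delta\big)&0\end{pmatrix}.$$
Here the consumer cutoffs are listed first. Assumption 2(b) is Lemma 9.

Case 2 of Lemma 8 gives Assumption 2(c). Before centering, the functions $\psi_d,\psi_s$ are as follows on community $0$, and they are defined by rotation on the other communities.

- For a consumer $y$, the vector $\psi_d(y)$ has entries $\pm u(\pm a,y)/\sigma_d$ at the consumer cutoffs $\pm a$, and $\pm w(y,\pm a)/\sigma_s$ at the producer cutoffs $\pm a$.
- For a producer $z$, the vector $\psi_s(z)$ has entries $\pm w(\pm a,z)/\sigma_d$ at the consumer cutoffs $\pm a$.

All other entries vanish. These functions have bounded variation because $f'$ does.

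It remains to check (d). The eigenvalues of $\Delta$ are $\zeta_j=4\sin^2(\pi j/M)$ for $0\le j<M$, and $\prod_{j\ge1}\zeta_j=M^2$. The discrete Fourier transform splits $A=I-J$ into real $2\times2$ blocks $A_j$. The block $A_0$ has eigenvalues $0$ and $1+\sigma_s/\sigma_d$. For $j\ge1$,
$$\det A_j=\frac1{\sigma_d}\Big[\sigma_s-u(a,-a)\zeta_j-\frac{(\sigma_s+w(a,-a)\zeta_j)^2}{\sigma_s}\Big]=-\frac{\zeta_jD_j}{\sigma_d}.\tag{12}$$
Thus $\ker A=\mathbb R\mathbf 1$.

The vector $v_0=(\sigma_d\mathbf 1,\sigma_s\mathbf 1)$ is a left null vector of $A$, and $v_0\cdot\mathbf 1=M(\sigma_d+\sigma_s)$. On the other hand, $v\cdot\mathbf 1=\operatorname{tr}\operatorname{adj}A$ is the product of the nonzero eigenvalues of $A$. Comparing the two gives $v=\pm\Gamma^{-1}v_0$.

By Lemma 6(iii) and the symmetry of $u$,
$$v_0\cdot\psi_d=-\phi_d,\qquad v_0\cdot\psi_s=-\phi_s.$$
Both functions have mean zero, so centering does not affect them, and both jump at the cutoffs. The function $V'$ is $C^1$ on $[-a,a]$. The function $U'$ is Lipschitz there, by the last display of Appendix D and the positive lower bound on $(x^*)'$.

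So (d) holds and $G=\mp\Gamma^{-1}F$, which gives $L_G=\Gamma L_F$. Renaming the communities cyclically shifts the position by $1/M$, so the measure of Proposition 4 is the periodic extension of the measure of Section 4.2. The result follows from Proposition 4 and Lemmas 1 and 7, using $\operatorname{Var}F(0)=M\int_{-a}^a(U'^2+V'^2)$. ∎

**Proof of Proposition 2.** An equilibrium cell satisfies $|h_\omega(b_Q)|\le\rho_n$. Apply (4) and (5), and multiply by $v$. This shows that the maximum $\epsilon_n$ of $|F_n|$ over the support of $\mathcal N_n$ tends to zero in probability.

By Skorokhod's representation theorem, we may assume that $(F_n,n^{-1/2}\mathcal N_n,\epsilon_n)$ converges almost surely. Every limit point of the supports is then a zero of $F$. Conversely, by Lemma 1, every neighborhood of a zero has positive $L_F$-measure, so it meets the support of $\mathcal N_n$ for large $n$. This proves Hausdorff convergence.

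The properties of the zero set are in Lemma 1. The last claim holds because $F$ is continuous and $F(\theta_0)\ne0$ almost surely. ∎

**Proof of Proposition 3.** As $a\to0$, the function $w$ converges uniformly on $[-a,a]^2$ to $f(0)g(0)-c>0$. So $U(a)$ and $V(a)$ are positive for large $M$.

The function $e$ is bounded, and $\kappa$ is bounded below by Lemma 6(i). Hence $u(a,-a)=O(a)$. For large $M$ we therefore have $D_j>0$ for all $j$, and $M$ is admissible.

By (12), each of the blocks $A_1,\dots,A_{M-1}$ has negative determinant, and so has exactly one negative eigenvalue. The block $A_0$ has none. These give the $M-1$ eigenvalues of $J$ that exceed one. ∎

**Proof of Corollary 1.** Take one group and $m=M$ cutoffs $b^0_k=(k+\frac12)/M$. Let $\Psi_k$ be the midpoint of the means of the two blocks adjacent to cutoff $k$.

For an $(\eta_n,\rho_n)$-regular sample, the mean of every nonempty block is within $o(1)$ of the midpoint of its arc, uniformly over blocks. At a fixed point, neighboring arcs therefore have lengths that differ by $o(1)$. So with probability tending to one, all fixed points lie in $\mathcal U_r$.

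A block mean is the ratio of two linear statistics, and its denominator is close to $1/M$. Linearizing this ratio gives Assumption 2(a) and (c), with $A=\Delta/4$. Moreover, $\mathbf 1\cdot\psi$ is the function of period $1/M$ that equals $My$ on $(-a,a]$. Moving agents of total mass $\delta$ by at most $t$ changes a mean by at most $C\delta t$, which gives (b).

The nonzero eigenvalues of $A$ have product $M^24^{1-M}$. Hence $v=M4^{1-M}\mathbf 1$, and (d) holds. The process $G(\theta)$ has the law of $M4^{1-M}Y(M\theta)$, where $Y$ is a stationary centered Gaussian process with covariance $\frac1{12}-\frac12t(1-t)$ at lag $t\in[0,1]$. This is the covariance of a Brownian bridge minus its average.

It follows that $L_G([0,1/M])$ has the law of $4^{M-1}M^{-2}L$. Proposition 4 gives the convergence, and Lemma 1 gives $\mathbb EL=\sqrt{6/\pi}$. ∎
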